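# Randomization inside the mixed oracle: the complexity of the outer min-min problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem $\min_x\min_yF(x,y)$, where $x$ has arbitrary dimension and $y\in\mathbb R^n$. The function $F$ is jointly convex and smooth, but strongly convex only in each block separately. A mixed oracle eliminates $y$ and passes the value function $f=\min_yF$ to an outer method. This function need not be strongly convex, and we ask how many outer calls are needed to minimize it.

Let $\kappa$ be the condition number in $x$. At high accuracy and up to logarithms, the answer is $n\sqrt\kappa$ for randomized methods and $n^{3/2}\sqrt\kappa$ for deterministic ones. Thus randomization gives a polynomial speedup on a class of smooth convex functions with an exact gradient oracle.

The randomized method never sees $y$, needs no continuity of the Hessian, and tolerates inexact inner solutions. The deterministic lower bound holds even if the oracle returns derivatives of all orders.

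**Keywords:** min-min problems, mixed oracle, strong convexity, randomized methods, lower bounds.

## Introduction

A standard way to solve
$$\min_{x\in Q_x}\min_{y\in Q_y}F(x,y),\qquad Q_x\subset\mathbb R^m,\quad Q_y\subseteq\mathbb R^n,\quad m\gg n,\tag{1}$$
is to give each block its own method. Ostroukhov [1] solves the small inner problem by a tensor method. The result is an inexact first-order oracle for
$$f(x)=\min_{y\in Q_y}F(x,y),$$
which is passed to a restarted fast gradient method. The listed assumptions are joint convexity and smoothness, $\mu_x$-strong convexity in $x$, and $\mu_y$-strong convexity in $y$. The number of outer calls is estimated as $\tilde O(\sqrt\kappa)$, where $\kappa=L/\mu_x$ and $L$ is the smoothness constant.

This estimate uses strong convexity of $f$. That holds if strong convexity of $F$ is understood jointly, as in the optimal block method of [3]. It can fail if strong convexity is assumed only when the other block is fixed: $F=\frac12(x-y)^2$ gives $f\equiv0$. Eliminating $y$ can flatten $n$ directions, and these directions can change from point to point. We ask what the outer problem costs under this weaker assumption.

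The general methods need $O(\varepsilon^{-1/2})$ or $\tilde O(m)$ calls [6, 7]. For quadratic $F$, the Hessian of $f$ has at most $n$ eigenvalues below $\mu_x$, and conjugate gradients need $\tilde O(n\sqrt\kappa)$ steps [8]. Gladin, Alkousa and Gasnikov [2] obtain the same order for general $F$ by reversing the loops. Their method fixes the small block and minimizes over the large one, which an oracle for $f$ does not allow. Fomin and Gasnikov [4] combine centers of gravity with short accelerated runs for saddle problems with a known small block. Gladin [5] runs a cutting-plane method in a subspace that grows as directions are discovered.

We prove that a randomized method attains $\tilde O(n\sqrt\kappa)$ from the oracle for $f$ alone, and that this is optimal up to logarithms (Theorems 1 and 2). Every deterministic method needs $\tilde\Omega(n^{3/2}\sqrt\kappa)$ calls (Theorem 3).

The method keeps pairs of points with small objective values. Whenever it meets a new flat direction, it records one coin toss in the difference of a pair. Up to a small error, such a difference is determined by $O(n)$ bits of information about the hidden variable. It therefore cannot hold many more than $n$ tosses, and this bounds the number of flat directions the method meets.

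The next section fixes notation. We then describe the algorithms, prove the upper and lower bounds, and close with open questions.

## Notation and definitions

The norm $\|\cdot\|$ is Euclidean, $\Pi_U$ is the orthogonal projector onto a subspace $U$, and $f_\star=\min_{Q_x}f$. The letters $c,C$ denote positive absolute constants. In the outer bounds, a tilde hides logarithms of $n$, $\kappa$ and $LD^2/\varepsilon$, but no dependence on $m$.

**Definition 1.** Problem (1), with $n\ge1$, is *admissible* if:

1. $Q_x$ is convex and compact with diameter at most $D$, and $Q_y$ is closed and convex;
2. $F$ is jointly convex and $\nabla F$ is $L$-Lipschitz;
3. $F(\cdot,y)$ is $\mu_x$-strongly convex for every $y$;
4. $F(x,\cdot)$ is $\mu_y$-strongly convex for every $x$, with $\mu_y>0$.

Let $y(x)$ be the inner minimizer. It is standard that $f$ is convex, that $\nabla f(x)=\nabla_xF(x,y(x))$, and that
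$$0\le f(z)-f(x)-\langle\nabla f(x),z-x\rangle\le\tfrac L2\|z-x\|^2.$$
An *$\varepsilon$-solution* is a point $x\in Q_x$ with $f(x)\le f_\star+\varepsilon$.

**Definition 2** ([11]). A *$(\delta,L)$-oracle* for $f$, queried at $x\in Q_x$, returns an affine function $\ell_x$ such that
$$\ell_x(z)\le f(z)\le\ell_x(z)+\tfrac L2\|z-x\|^2+\delta\qquad(z\in Q_x).$$
Its answers may depend on the past, but not on future coin tosses.

**Definition 3.** Fix $\alpha\in(0,1]$. The *minorant of a pair* $x,x'\in Q_x$ is
$$\varphi_{x,x'}(v)=\frac{f((1-\alpha)x+\alpha v)+f((1-\alpha)x'+\alpha v)-(1-\alpha)(f(x)+f(x'))}{2\alpha}.$$

This function is convex, and convexity of $f$ gives $\varphi_{x,x'}\le f$ on $Q_x$. For $x=x'$ it is, up to normalization, the contracted objective of [10].

Four calls for $f$ give one call of a $(2\delta/\alpha,\alpha L)$-oracle for $\varphi_{x,x'}$. To see this, replace the first two terms in the numerator by their affine models. Replace $f(x)$ and $f(x')$ by the upper bounds $\ell_x(x)+\delta$ and $\ell_{x'}(x')+\delta$.

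## Algorithms used

By rescaling, we describe and analyze the algorithms for $L=D=1$ and $0<\varepsilon\le1$. Set
$$J=50n,\qquad\alpha=\frac1J,\qquad s=\lceil1200\sqrt\kappa\rceil,\qquad\Lambda=\Big\lceil\log_2\frac2\varepsilon\Big\rceil,$$
$$h_k=2^{-k},\qquad\tau_k=\frac{2\alpha h_k^2}{s^2}\qquad(k\ge0).$$
We assume $\delta\le10^{-6}\varepsilon/(n\sqrt\kappa)$, so that $2s\delta/\alpha\le\varepsilon/8$.

The algorithms share a model $\Psi\le f$ on $Q_x$, the maximum of the affine minorants added so far. They also share a point $\bar x$ and a number $\bar f\ge f(\bar x)$. At the start of each outer iteration we compute
$$\underline f=\min_{Q_x}\Psi,\qquad\Delta=\bar f-\underline f,\qquad t=\underline f+\Delta/2.\tag{2}$$
These three numbers stay fixed during the iteration. The iteration works in a compact convex slice $\mathcal C\subset Q_x$, and we write
$$S=\{x\in\mathcal C:\Psi(x)\le t\}.$$
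The set $S$ shrinks as $\Psi$ grows.

### Accelerated level method

The first routine is a fixed-length run of Lan's method [9]. Its input is the minorant $\varphi$ of a pair and a center $a\in\mathcal C$.

**Algorithm 1: $\mathrm{Round}(\varphi,a)$.**

1. Let $v_0=b_0$ be the projection of $a$ onto $S$.
2. For $i=1,\dots,s$, with $\gamma_i=2/(i+1)$:
   - query $\varphi$ at $z_i=(1-\gamma_i)b_{i-1}+\gamma_iv_{i-1}$ and add the answer to $\Psi$;
   - if $S$ is empty, stop and report a **cut**;
   - let $v_i$ be the projection of $a$ onto $S$, and put $b_i=(1-\gamma_i)b_{i-1}+\gamma_iv_i$.
3. Return $b=b_s$ and $r=\operatorname{dist}(a,S)$.

**Proposition 1.** *If there is no cut, then $b$ belongs to the initial set $S$, $\|b-a\|\le r$, and*
$$\varphi(b)\le t+\frac\varepsilon8+\frac{2\alpha r^2}{s^2}.$$

*Proof.* The points $v_i$ are projections of $a$ onto nested convex sets. Hence
$$\|v_i-v_{i-1}\|^2\le\|v_i-a\|^2-\|v_{i-1}-a\|^2.$$
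The first two claims follow because $b$ is a convex combination of the $v_i$.

The $i$-th affine model is at most $\varphi(b_{i-1})$ at $b_{i-1}$ and at most $t$ at $v_i$. Since $b_i-z_i=\gamma_i(v_i-v_{i-1})$,
$$\varphi(b_i)-t\le(1-\gamma_i)(\varphi(b_{i-1})-t)+\frac{\alpha\gamma_i^2}2\|v_i-v_{i-1}\|^2+\frac{2\delta}\alpha.$$
Multiply by $i(i+1)$, sum over $i$, and divide by $s(s+1)$. ∎

### Search in a slice

Suppose that $\Delta>\varepsilon$. Let $K\ge0$ be the least index with $\tau_K\le\Delta/4$; then $K\le\Lambda$. We are given minorants of pairs $\varphi_0,\dots,\varphi_K$, one for each scale. A cut in any round ends the following search.

**Algorithm 2.**

1. Choose $a_0\in S$. For $k=0,\dots,K$, compute $(a_{k+1},r)=\mathrm{Round}(\varphi_k,a_k)$. As soon as $r>h_k$, put $k_0=k$ and go to step 3.
2. Stop and report a **descent** with the point $b=a_{K+1}$.
3. For $k=k_0-1,\dots,0$, compute $(b',r)=\mathrm{Round}(\varphi_k,a_k)$. As soon as $r\le h_k$, stop and report a **segment of scale $k$** with endpoints $b=a_{k+1}$ and $b'$.

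**Proposition 2.** *Within $2K+1$ rounds, Algorithm 2 reports a cut, a descent or a segment. A descent satisfies $\varphi_K(b)\le\bar f-\Delta/8$. A segment has scale $k<K$, lies in the initial set $S$, and satisfies*
$$h_k/2<\|b-b'\|\le2h_k,\qquad\max\{\varphi_k(b),\varphi_k(b')\}\le f_\star+4\tau_k.\tag{3}$$

*Proof.* Without a cut, we always have $r\le1=h_0$. So $k_0\ge1$, and step 3 stops at $k=0$ at the latest. For a descent, Proposition 1 gives
$$\varphi_K(b)\le t+\Delta/8+\tau_K\le\bar f-\Delta/8.$$

When step 3 reaches index $k$, the preceding round has shown that $\operatorname{dist}(a_{k+1},S)>h_{k+1}$. Since $b'$ lies in this $S$, we get $\|b-b'\|>h_k/2$.

Both endpoints come from rounds for $\varphi_k$ with center $a_k$ and $r\le h_k$. They therefore lie within $h_k$ of $a_k$, and their values are at most
$$t+\Delta/8+\tau_k\le f_\star+5\Delta/8+\tau_k.$$
Finally, $\Delta<4\tau_k$ because $k<K$. ∎

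### Center of gravity method with random swaps

**Algorithm 3.**

1. Query any $x^0\in Q_x$. Put $\Psi=\ell_{x^0}$, choose $\bar x\in\arg\min_{Q_x}\Psi$, and set $\bar f=\Psi(\bar x)+1$ and $U=\{0\}$.
2. Compute (2). If $\Delta\le\varepsilon$, return $\bar x$. Otherwise compute $K$.
3. Give the pair $(x_k,x_k')=(\bar x,\bar x)$ to every scale $k<K$ that has no pair yet. Put $\varphi_k=\varphi_{x_k,x_k'}$ for $k<K$, and $\varphi_K=\varphi_{\bar x,\bar x}$.
4. Let $u$ be the center of gravity of $\Pi_U\{x\in Q_x:\Psi(x)\le t\}$. Run Algorithm 2 in the slice $\mathcal C=\{x\in Q_x:\Pi_Ux=u\}$.
5. After a descent, replace $\bar x$ by $(1-\alpha)\bar x+\alpha b$, and $\bar f$ by $\bar f-\alpha\Delta/8$.
6. After a segment of scale $k$, replace $U$ by $U+\operatorname{span}(b-b')$. Toss a fair coin, and swap $b$ and $b'$ on heads. Then update
$$x_k\leftarrow(1-\alpha)x_k+\alpha b,\qquad x_k'\leftarrow(1-\alpha)x_k'+\alpha b'.$$
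After every $J$-th update of this pair, reset it to $(\bar x,\bar x)$.
7. Go to step 2.

Step 5 preserves $f(\bar x)\le\bar f$, by Proposition 2 and the identity
$$f((1-\alpha)\bar x+\alpha b)=(1-\alpha)f(\bar x)+\alpha\varphi_K(b).$$
So the output is always an $\varepsilon$-solution. The gap $\Delta$ starts at $1$ and never increases. Each segment lies in a slice and is therefore orthogonal to the current $U$. Hence **all reported segments are pairwise orthogonal**.

**Proposition 3.** *A run that reports at most $\bar d$ segments has*
$$O\Big(n\Lambda+(\bar d+1)\ln\frac{\bar d+2}\varepsilon\Big)$$
*iterations.*

*Proof.* A descent multiplies $\Delta$ by at most $1-\alpha/8$, so there are $O(n\Lambda)$ descents. To count cuts we use a volume argument; compare [4]. At the start of an iteration, put $d=\dim U$ and
$$V=\operatorname{vol}_d\Pi_U\{x\in Q_x:\Psi(x)\le t\},\qquad\mathcal P=V\Delta^{2d+1},$$
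with $V=1$ when $d=0$. Initially $\mathcal P=1$.

*Lower bound on $\mathcal P$.* Suppose that $d\ge1$. Each reported segment has length greater than $h_k/2>\varepsilon$, since $\tau_k>\varepsilon/4$. The Minkowski average of the $d$ segments is therefore a box parallel to $U$, of volume at least $(\varepsilon/d)^d$.

On every segment we have $\ell_{x^0}\le\min_{Q_x}\ell_{x^0}+1$. Thus $\Psi\le f\le\ell_{x^0}+1\le\underline f+2$ on the box. Contract the box by the factor $\Delta/4$ towards a minimizer of $\Psi$. The image lies in $\{\Psi\le t\}$, so $V>0$ and
$$\mathcal P\ge\varepsilon^{2d+1}\big(\varepsilon^2/(4d)\big)^d.\tag{4}$$

*Decrease of $\mathcal P$.* Consider an iteration other than the last, and mark the quantities of the next iteration with primes. Put $q=\Delta/\Delta'\ge1$. Let $\tilde V$ be the volume of the new level set projected onto the old $U$.

By convexity, multiplying the height of a level above the minimum by $\lambda\ge1$ multiplies the projected volume by at most $\lambda^d$. We have $\Psi'\ge\Psi$ and
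$$t'-\underline f\le\Delta-\Delta'/2\le q\Delta/2.$$
Hence $\tilde V\le q^dV$. Adding a direction to $U$ multiplies the volume by at most $D=1$. So $\mathcal P'\le\mathcal P/q$ in every iteration.

Now suppose that a cut occurs and $q<4/3$. Then $t-\underline f'\ge\Delta'-\Delta/2>0$. The projection of $\{x\in Q_x:\Psi'(x)\le t\}$ is nonempty and convex, and it misses $u$. By Grünbaum's inequality [12], its volume is at most $(1-1/e)V$. Moreover,
$$\frac{t'-\underline f'}{t-\underline f'}\le\frac1{2-q}\le q^2.$$
Thus $\tilde V\le\frac34q^{2d}V$.

Every cut therefore gives $\mathcal P'\le\frac34\mathcal P$, whatever the value of $q$. Comparing with (4) proves the claim. ∎

## Results obtained

### The inner problem

We need two facts about the inner problem. The first is the usual conversion of an inexact solution into an oracle, as in [1, 2].

**Proposition 4.** *Let $\tilde y\in Q_y$ satisfy $F(x,\tilde y)\le f(x)+\tilde\varepsilon$, and put $\zeta=LD\sqrt{2\tilde\varepsilon/\mu_y}$. Then*
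$$\ell_x(z)=F(x,\tilde y)-\tilde\varepsilon-\zeta+\langle\nabla_xF(x,\tilde y),z-x\rangle$$
*is an answer of a $(\tilde\varepsilon+2\zeta,L)$-oracle.*

*Proof.* Strong convexity gives $\|\tilde y-y(x)\|\le\sqrt{2\tilde\varepsilon/\mu_y}$. So $\|\nabla_xF(x,\tilde y)-\nabla f(x)\|\le\zeta/D$. On $Q_x$, the exact linearization of $f$ at $x$ then lies between $\ell_x$ and $\ell_x+\tilde\varepsilon+2\zeta$. ∎

The second fact is the only place where the upper bound uses the dimension of $y$. Its proof adapts the classical passage from Gelfand widths to covering numbers [13]. Write
$$X_E=\{x\in Q_x:f(x)\le f_\star+E\}.$$

**Proposition 5.** *If $288E<\mu_x\varrho^2$, then the set $\{w\in X_E-X_E:\|w\|\le24\varrho\}$ is covered by $97^n$ open balls of radius $\varrho$.*

*Proof.* Put
$$Z=\{(x,y)\in Q_x\times Q_y:F(x,y)\le f_\star+E\},\qquad\mathcal B=\{(w,\eta)\in Z-Z:\|w\|\le24\varrho\}.$$
The set $\mathcal B$ is compact, convex and symmetric. We must cover its projection onto the first block.

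If $(w,0)\in\mathcal B$, then two points of $Z$ have the same $y$ and differ by $w$. The value of $F$ at their midpoint is at least $f_\star$. Strong convexity in $x$ gives $\mu_x\|w\|^2/8\le E$, so $\|w\|<\varrho/6$.

Let $Y\subset\mathbb R^n$ be the projection of $\mathcal B$ onto the second block, and let $\theta=1/48$. By the volumetric bound, $Y$ is covered by at most $(1+2/\theta)^n=97^n$ sets $\eta_i+\theta Y$ with $\eta_i\in Y$. Choose $w_i$ with $(w_i,\eta_i)\in\mathcal B$.

Given $(w,\eta)\in\mathcal B$, write $\eta=\eta_i+\theta\eta'$ with $(w',\eta')\in\mathcal B$. Then $(w-w_i-\theta w',0)\in3\mathcal B$. Therefore $\|w-w_i\|<\varrho/2+24\theta\varrho=\varrho$. ∎

### The outer problem: randomized methods

**Proposition 6.** *For each $k$, the expected number of segments of scale $k$ reported by Algorithm 3 is at most $2J$.*

*Proof.* A *cycle* starts when the pair of scale $k$ is created or reset, and is completed by the $J$-th update after that. We show that, conditionally on the history at its start, a cycle is completed with probability at most $1/2$. The expected number of cycles started is then at most $2$.

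*The pair keeps a small value.* Let $e_j\ge0$ be the value of $\frac12(f(x_k)+f(x_k'))-f_\star$ after $j$ updates in the cycle. Initially $e_0\le\Delta<4\tau_k$. Averaging over the two outcomes of the $j$-th coin, and using Definition 3 and (3), gives
$$\mathbb E_{\rm coin}\,e_j=(1-\alpha)e_{j-1}+\alpha\Big(\frac{\varphi_k(b)+\varphi_k(b')}2-f_\star\Big)\le(1-\alpha)e_{j-1}+4\alpha\tau_k.$$
Set $e_j=0$ if the $j$-th update never occurs. By induction, $\mathbb Ee_j\le4\tau_k$, so $\Pr(e_J>16\tau_k)\le1/4$.

Suppose that the cycle is completed with $e_J\le16\tau_k$. Let $x,x'$ be the final pair, and let $p,p'\ge0$ be their values of $f-f_\star$, so that $p+p'\le32\tau_k$. Let $x_\star$ be a minimizer of $f$ on $Q_x$. By convexity, both $(x+x_\star)/2$ and $(x'+x_\star)/2$ lie in $X_{16\tau_k}$. Hence
$$w:=x-x'\in2(X_{16\tau_k}-X_{16\tau_k}).$$
To keep the constants of Proposition 5, we use its proof with $Z-Z$ replaced by
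$$Z_E=\{z-z':z,z'\in Q_x\times Q_y,\ F(z)+F(z')\le2f_\star+2E\},\qquad E=16\tau_k.$$
This set is also compact, convex and symmetric. The midpoint argument again gives $\mu_x\|w_0\|^2/8\le E$ whenever $(w_0,0)\in Z_E$. These are the only properties that the proof uses, and $(w,\,y(x)-y(x'))\in Z_E$.

Put $\varrho=\sqrt\alpha\,h_k/12$. Then
$$288E=1152^2\varrho^2/s^2<\mu_x\varrho^2.$$
So there are at most $97^n$ points, depending only on the instance and on $k$, such that $w$ lies at distance less than $\varrho$ from one of them whenever $\|w\|\le24\varrho$.

*The difference remembers the coins.* Let $b_j,b_j'$ be the endpoints of the $j$-th segment before the swap. In a completed cycle,
$$w=\sum_{j=1}^J\xi_jd_j,\qquad d_j=\alpha(1-\alpha)^{J-j}(b_j-b_j').$$
Here $\xi_j=\pm1$ is a fair sign drawn after $d_j$ is known, and the $d_j$ are pairwise orthogonal. Since $(1-\alpha)^{J-1}>1/3$, inequality (3) gives
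$$\alpha h_k/6\le\|d_j\|\le2\alpha h_k.$$
In particular, $\|w\|\le2\sqrt\alpha\,h_k=24\varrho$.

Fix $z\in\mathbb R^m$. Before toss $j$, designate as *wrong* one sign $\xi$ with $\xi\langle z,d_j\rangle\le0$. If the cycle is not completed, add dummy tosses. The number of wrong signs drawn is then binomial with parameters $J$ and $1/2$.

By Bessel's inequality, each wrong sign contributes at least $\|d_j\|^2\ge4\varrho^2/J$ to $\|w-z\|^2$. So $\|w-z\|<\varrho$ requires fewer than $J/4$ wrong signs. By Hoeffding's inequality, this has probability at most $e^{-J/8}$.

A union bound now shows that the cycle is completed with probability at most
$$\tfrac14+97^ne^{-50n/8}<\tfrac12.\qquad∎$$

**Theorem 1.** *Let problem (1) be admissible and let $0<\varepsilon\le LD^2$. Suppose that $f$ is given by a $(\delta,L)$-oracle with $\delta\le10^{-6}\varepsilon/(n\sqrt\kappa)$. Then Algorithm 3 always returns an $\varepsilon$-solution. With probability at least $2/3$, it makes*
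$$O\Big(n\sqrt\kappa\,\ln^3\frac{2nLD^2}\varepsilon\Big)$$
*oracle calls.*

*Proof.* Segments have scales $k<\Lambda$. By Proposition 6 and Markov's inequality, there are at most $6J\Lambda$ segments with probability at least $2/3$. Proposition 3 then gives $O(n\Lambda\ln(2n/\varepsilon))$ iterations. By Proposition 2, each iteration makes at most $4s(2\Lambda+1)$ calls. Every run terminates, because orthogonality allows at most $m$ segments. ∎

The matching lower bound comes from quadratics, by reduction to a theorem of Braverman, Hazan, Simchowitz and Woodworth [14]. Let $M=X^\top X$, where $X$ is $T\times T$ with independent $N(0,1/T)$ entries. Let $\lambda_1\le\lambda_2\le\dots$ be the eigenvalues of $M$. Their theorem gives an absolute $c_0>0$ such that, for large $T$, any randomized algorithm using at most $T/2$ products with $M$ misestimates $\lambda_1$ by at least $c_0T^{-2}$ with probability at least $c_0$.

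**Theorem 2.** *Let $\kappa\ge4$, $m\ge n\sqrt\kappa$ and $\varepsilon\le LD^2(n\sqrt\kappa)^{-10}$, and let $Q_x$ be a ball of diameter $D$. Suppose that a randomized method makes at most $N$ exact calls to $(f,\nabla f)$ and finds an $\varepsilon$-solution of every admissible problem with probability at least $2/3$. Then*
$$N+1\ge\frac{c\,n\sqrt\kappa}{\ln^2(n\kappa)}.$$

*Proof.* Take $L=D=1$ and center the ball at $0$. For suitable constants and large $T$, with probability at least $1-c_0/2$ we have
$$\|M\|\le5,\qquad T^{-3}\le\lambda_1\le C_1T^{-2},\qquad\lambda_{n+1}\ge c_1n^2/T^2.\tag{5}$$
The last condition is omitted if $T\le n$. The first two estimates are classical [15]. The third follows by deleting $n$ columns of $X$ and applying interlacing: by [16], the smallest singular value of the remaining matrix is below $\theta n/(2T)$ with probability at most $(C\theta)^{n+1}+e^{-cT}$.

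We may assume $c_1\le1$. Choose $T=\lfloor n\sqrt{c_1\kappa/10}\rfloor$; the claim is trivial for bounded $T$. For a unit vector $u$, put
$$f(x)=\frac{\langle Mx,x\rangle}{20}-\frac{\langle u,x\rangle}{20T^3},\qquad F(x,y)=f(x)+\frac{\|Px-y\|^2}{2\kappa}.$$
The rows of $P$ are the $n$ lowest eigenvectors of $M$, padded with zero rows if necessary. On the other $m-T$ coordinates, add $\frac14\|\cdot\|^2$. Under (5), this problem is admissible with $Q_y=\mathbb R^n$. One oracle call costs one product with $M$.

The minimizer is $M^{-1}u/(2T^3)\in Q_x$, and $f$ is $T^{-3}/10$-strongly convex. So for large $T$, an $\varepsilon$-solution determines $M^{-1}u$ with error at most $9T^{-1/2}\le T^{-2}/\lambda_1$. Repeat each solve $\lceil\ln T\rceil$ times and keep the point of least value.

Now run $j=\lceil C_2\ln T\rceil$ steps of inverse iteration from a random unit vector $u_0$, obtaining $u_j\approx M^{-j}u_0$. With probability $1-o(1)$, all solves succeed and $u_0$ has a component of size at least $1/T$ along the lowest eigenvector. The accumulated error is then at most $((1+T^{-2})^j-1)\lambda_1^{-j}$, so
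$$\frac1{2T}\le\lambda_1^j\|u_j\|\le2.$$
For large $C_2$, the number $\|u_j\|^{-1/j}$ differs from $\lambda_1$ by less than $c_0T^{-2}$. The total failure probability is below $c_0$. Hence the $O((N+1)\ln^2T)$ products used must exceed $T/2$. ∎

### The outer problem: deterministic methods

A deterministic method can be answered from an ill-conditioned quadratic, with $F$ constructed afterwards. We do this with the convex-envelope extension formula of Azagra, Le Gruyer and Mudarra [17], in a seminorm built from the queries. Two known inequalities are needed:

- For $q\ge2$, we have $\|a+b\|_q^2+\|a-b\|_q^2\le2\|a\|_q^2+2(q-1)\|b\|_q^2$; see [18].
- For a finite symmetric set $\mathcal E$ of unit vectors and $k\ge1$, some subspace of codimension at most $k$ meets $\operatorname{conv}\mathcal E$ inside the centered ball of radius $C\sqrt{\ln|\mathcal E|/k}$. This is the $M^*$ bound [19, Theorem 9.4.2].

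**Proposition 7.** *Let $p_0,\dots,p_{N+1}\in\mathbb R^T$ and $k\ge1$. There exist a convex $\psi\in C^\infty(\mathbb R^T)$ with bounded derivatives of every order at least two, a subspace $W$ with $\dim W\le k$, and a number $\Gamma$, such that:*

1. *near each $p_i$, we have $\psi(p)=l_i(p):=\langle p_i,p\rangle-\frac12\|p_i\|^2$;*
2. *for every $u$ there is $w\in W$ with $\|w\|\le\Gamma\|u\|$ and*
$$\sup_p\nabla^2\psi(p)[u-w]^2\le\frac{C\ln^2(N+2)}k\|u\|^2.$$

*Proof.* If all the points coincide, take $\psi=l_0$. Otherwise, let $\mathcal E$ consist of the normalized nonzero differences $p_i-p_j$. Put $q=4\ln(N+2)$ and
$$|u|=\Big(\sum_{v\in\mathcal E}|\langle v,u\rangle|^q\Big)^{1/q}.$$
This seminorm lies between $\max_{v\in\mathcal E}\langle v,u\rangle$ and $\sqrt e\,\max_{v\in\mathcal E}\langle v,u\rangle$.

Let $4\nu$ be the least nonzero distance between the points. Define
$$\omega(u)=(|u|-\nu)_+^2=\min_{|v|\le\nu}|u-v|^2,\qquad\chi(p)=\min_i\{l_i(p)+\omega(p-p_i)\}.$$
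If $r=\|p_j-p_i\|>0$, then
$$l_j(p)-l_i(p)\le r|p-p_i|-\frac{r^2}2\le r(|p-p_i|-\nu)-\frac{r^2}4\le\omega(p-p_i).$$
So $\chi\ge\max_jl_j$, and the convex envelope of $\chi$ equals $l_i$ near $p_i$.

By the first inequality quoted above, $g=|\cdot|^2$ satisfies
$$g(p+u)+g(p-u)-2g(p)\le2(q-1)|u|^2.$$
This property is preserved by translations, addition of affine functions, and infima. It also passes to the convex envelope: shift every point of a convex combination by $\pm u$. The envelope of $\chi$ therefore has a Lipschitz gradient.

Convolve this envelope with an even smooth probability density of sufficiently small support. The result $\psi$ has the required regularity, satisfies claim 1, and obeys
$$\nabla^2\psi(p)[u]^2\le8e\ln(N+2)\max_{v\in\mathcal E}\langle v,u\rangle^2.$$

Choose $W^\perp$ by the $M^*$ bound, and let $\beta=C\sqrt{\ln(N+2)/k}$ bound the radius of the section. By duality,
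$$\inf_{w\in W}\max_{v\in\mathcal E}\langle v,u-w\rangle=\max_{v\in W^\perp\cap\operatorname{conv}\mathcal E}\langle v,u\rangle\le\beta\|u\|.$$
Choose a near-minimizer $w$ for each point of a finite $\beta$-net of the unit sphere. By scaling, every $u$ then has a $w$ with value at most $3\beta\|u\|$ and $\|w\|\le\Gamma\|u\|$. This proves claim 2. ∎

**Theorem 3.** *Let $\kappa\ge4$,*
$$N+1\le\frac{c\,n^{3/2}\sqrt\kappa}{\ln(n\kappa)},\qquad m\ge3N+2,$$
*and let $Q_x$ be a ball of diameter $D$. Consider a deterministic method that makes $N$ calls to an oracle returning $f$ and all its derivatives. There is an admissible problem with $Q_y=\mathbb R^n$ on which its output $\hat x$ satisfies*
$$f(\hat x)-f_\star\ge\frac{LD^2}{128(N+1)^2}.$$
*Moreover, $F\in C^\infty$, and its derivatives of every order at least two are bounded.*

*Proof.* Take $L=D=1$ and center the ball at $0$.

*The quadratic.* We start with the standard resisting oracle [6, 7]. Put $T=2N+1$ and $\sigma=1/(2\sqrt{N+1})$. Let $A=\frac18\operatorname{tridiag}(-1,2,-1)$ have size $T$. Its eigenvalues satisfy
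$$\frac{j^2}{8(N+1)^2}\le\lambda_j(A)=\frac12\sin^2\frac{j\pi}{4(N+1)}<\frac12.\tag{6}$$
For a matrix $V$ with orthonormal columns $v_1,\dots,v_T$, put
$$q(x)=\tfrac12\|x\|^2+\tfrac12\langle(A-I)V^\top x,V^\top x\rangle-\tfrac\sigma8\langle v_1,x\rangle.$$

Let $x_1,\dots,x_N$ be the queries, and let $x_{N+1}=\hat x$. On receiving $x_i$, choose $v_i$ orthogonal to $x_1,\dots,x_i$ and to the earlier columns. At the end, choose the remaining columns orthogonal to all the $x_i$. Since $A$ is tridiagonal, $q(x_i)$ and $g_i=\nabla q(x_i)$ depend only on the columns $v_1,\dots,v_i$. Answer query $i$ with the value and derivatives at $x_i$ of
$$x\mapsto q(x_i)+\langle g_i,x-x_i\rangle+\tfrac12\|x-x_i\|^2.\tag{7}$$

The minimizer of $q$ is $x_0=\sigma\sum_j(1-\frac j{T+1})v_j$. It satisfies $\|x_0\|^2\le1/6$, so it lies in $Q_x$. Put $g_0=0$. The minimum of $q$ subject to $x\perp v_{j+1},\dots,v_T$ is $-\frac{\sigma^2j}{16(j+1)}$. Taking $j=N$ and $j=T$ gives
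$$q(\hat x)-q(x_0)\ge\frac1{128(N+1)^2}.$$
It remains to construct an admissible $F$ whose value function equals (7) near $x_i$ for $i=0,\dots,N+1$.

*The inner variable.* Put $B=(A^{-1}-I)^{1/2}V^\top$. The Fenchel conjugate of $q$ is
$$q^*(g)=\tfrac12\|g\|^2+\tfrac12\|Bg\|^2+\langle x_0,g\rangle-q(x_0).$$
Apply Proposition 7 to the points $p_i=Bg_i$ with $k=\lceil n/2\rceil$. Let $W_0$ be spanned by the $\min\{\lfloor n/2\rfloor,T\}$ lowest eigenvectors of $A$. By (6), the component of $Bh$ orthogonal to $W_0$ has squared norm at most $32(N+1)^2\|h\|^2/n^2$.

Since $\dim(W+W_0)\le n$, there is a linear map $G$ from $\mathbb R^n$ onto $W+W_0$. Multiply $G$ by a sufficiently large number. Then for every $h\in\mathbb R^m$ there is $\eta$ with $\|\eta\|\le\|h\|$ and
$$\sup_p\nabla^2\psi(p)[Bh+G\eta]^2\le\frac{C(N+1)^2\ln^2(N+2)}{n^3}\|h\|^2\le\frac\kappa2\|h\|^2.\tag{8}$$
The last inequality holds when the constant $c$ in the statement is small enough. Define
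$$\Phi(g,\eta)=\tfrac12\|g\|^2+\tfrac12\|\eta\|^2+\psi(Bg+G\eta)+\langle x_0,g\rangle-q(x_0),\qquad F=\Phi^*.$$

*Admissibility.* We have $\nabla^2\Phi\succeq I$, and the derivatives of $\Phi$ of every order at least two are bounded. At conjugate points, $\nabla^2F=(\nabla^2\Phi)^{-1}$. Thus $\nabla F$ is $1$-Lipschitz, $F$ has the stated regularity, and $F$ is strongly convex with some positive modulus.

For $h\ne0$, take $\eta$ from (8). Then $\nabla^2\Phi[(h,\eta)]^2\le(2+\kappa/2)\|h\|^2\le\kappa\|h\|^2$. By Cauchy–Schwarz,
$$\|h\|^4=\langle(h,0),(h,\eta)\rangle^2\le\nabla^2F[(h,0)]^2\cdot\kappa\|h\|^2.$$
So $F$ is $1/\kappa$-strongly convex in $x$.

*Consistency.* The conjugate of $f=\min_yF$ is $\Phi(\cdot,0)$. By claim 1 of Proposition 7, near $g_i$ it equals
$$q^*(g)-\tfrac12\|B(g-g_i)\|^2=q^*(g_i)+\langle x_i,g-g_i\rangle+\tfrac12\|g-g_i\|^2.$$
For $x$ near $x_i$, the concave function $g\mapsto\langle g,x\rangle-\Phi(g,0)$ is therefore maximized at $g=g_i+x-x_i$. Its maximum is exactly (7). ∎

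**Remark 1.** The exponent $3/2$ in Theorem 3 is attained. Run Algorithm 3 with $\alpha=1$ and $s=\lceil1200\sqrt{J\kappa}\rceil$. Every $\varphi_k$ then equals $f$, so the coins have no effect, and Propositions 1–3 still hold.

Suppose that $J$ segments have the same scale $k$. Then all the vectors $J^{-1}\sum_j\pm(b_j-b_j')$ lie in $X_{4\tau_k}-X_{4\tau_k}$. Apply Proposition 5 with $\varrho=h_k/(12\sqrt J)$, and count signs as in Proposition 6. This gives $1\le97^ne^{-J/8}$, which is false. Hence there are fewer than $J\Lambda$ segments, and $\tilde O(n^{3/2}\sqrt\kappa)$ calls suffice.

**Remark 2.** Up to logarithms, Theorem 1 improves on the fast gradient method when $\varepsilon\ll\mu_xD^2/n^2$. It improves on cutting planes in the whole space when $m\gg n\sqrt\kappa$.

By Proposition 4, polynomially small inner errors suffice. So the restarted tensor methods used in [1] can serve as the inner solver. Let $L_{p,y}$ be the Lipschitz constant of $\nabla_y^pF$ in $y$, and let $R_y$ bound the initial distances to the inner solutions. The total number of tensor steps is then, up to logarithmic factors,
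$$n\sqrt\kappa\,\Big[1+\big(L_{p,y}R_y^{p-1}/\mu_y\big)^{1/(p+1)}\Big].$$

## Conclusion

Under separate strong convexity, the outer min-min problem at high accuracy has dimension-free complexity $\tilde\Theta(n\sqrt\kappa)$ for randomized methods and $\tilde\Theta(n^{3/2}\sqrt\kappa)$ for deterministic ones. Randomization thus recovers the order that [2] obtains with direct control of the small block.

Several questions remain open. First, we count only oracle calls: centers of gravity and projections are treated as free, and neither the constants nor the logarithms are optimized. Second, our lower bounds concern oracles for $f$. We do not know the deterministic complexity when the oracle also returns $y(x)$. Third, Theorem 3 gives no quantitative control of $\mu_y$ or of the higher derivatives of $F$. It would be interesting to know whether the gap survives when these are polynomially bounded.
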